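# How Good Are Pseudo Optimal Multipliers? GEN-LARAC and the Duality Gap on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GEN-LARAC algorithm applies coordinate ascent to the Lagrangian dual of the shortest path problem with $k$ additive constraints. The ascent may stall at a pseudo optimal point, but simulations suggest that such points are nearly optimal. We prove this for fixed $k$ on random digraphs with $n$ nodes and constant mean out-degree greater than one, conditioned on the target being reachable. The link weight vectors are independent, with a common positive Lipschitz density on the unit cube. The delay bounds are proportional to $\log n$, and all of them bind. We show that all pseudo optimal points of nonnegative value are within $O(1)$ of the dual optimum, in probability. For $k\ge2$ this order is tight for the point that the ascent actually reaches. In contrast, the duality gap is an explicit constant times $\log\log n$, up to a term bounded in probability. Closing the gap by path enumeration takes on the order of $(\log n)^{k/2}$ paths, whether one starts from such a pseudo optimal multiplier or from an optimal one.

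## 1 Introduction

The CSP($k$) problem asks for a cheapest $s$-$t$ path subject to bounds on $k$ additive delays. For $k=1$ its Lagrangian dual is solved by the algorithm of Handler and Zang [7], also known as LARAC [8]. For general $k$, Xiao, Thulasiraman and Xue [12] proposed GEN-LARAC, which maximizes the Lagrangian function one multiplier at a time. They call a point at which no single multiplier can be improved *pseudo optimal*, and they use linear programming to escape from such points.

Following [12], let $POPT$ be the value reached by the ascent, $OPT$ the dual optimum, and $COPT$ the cost of an optimal feasible path. In the simulations of [12], the error $(OPT-POPT)/OPT$ lies between $0.6\%$ and $7.1\%$. We ask why it is so small, and how it compares with the duality gap $COPT-OPT$, which no choice of multiplier can remove.

Worst-case analysis cannot explain the observation, because coordinate methods can stall far from the optimum of a nonsmooth function [11]. For example, the Lagrangian function
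$$\min\{1+3\lambda_1-\lambda_2,\ 1-\lambda_1+3\lambda_2,\ M-\lambda_1-\lambda_2\},\qquad M>1,$$
has $POPT=1$ and $OPT\ge M/2$. The convergence theorems in [10], [12] show that the iterates approach a fixed point, but do not bound its error.

Constrained paths with random weights have been studied on the complete graph. Frieze, Pegden, Sorkin and Tkocz [5] gave upper and lower bounds on the optimum. For one constraint, Frieze and Tkocz [6] found the leading term and showed that the relative duality gap tends to zero. On sparse random graphs, the unconstrained distance is known up to its limiting fluctuation, by work of Bhamidi, van der Hofstad and Hooghiemstra [1] and of Daly, Schulte and Shneer [4]. Results of this kind describe the Lagrangian function at one fixed multiplier. Our moment calculations use the exponential tilting and path counting found in [4]. We need in addition local estimates for all $k+1$ weights, and control over all multipliers at once.

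In this paper we treat sparse random digraphs in which all $k$ constraints bind; the model is defined in Sect. 2. With explicit constants $\varphi^\circ,\theta^\circ>0$, we prove that
$$
\begin{aligned}
POPT&=\varphi^\circ\log n+O_P(1),\qquad OPT=\varphi^\circ\log n+O_P(1),\\
COPT&=\varphi^\circ\log n+\frac{k}{2\theta^\circ}\log\log n+O_P(1).
\end{aligned}
$$
Thus escaping from pseudo optimal points recovers only a vanishing fraction of $COPT-POPT$. To our knowledge, neither the error of the ascent nor the order of the duality gap had been determined on random networks.

In Sect. 3 we bound the error of the ascent and show that the bound is tight for $k\ge2$. In Sect. 4 we determine the duality gap and the number of paths needed to close it. We conclude in Sect. 5.

## 2 Problem Definition and Preliminaries

Fix $k\ge1$, $\nu>1$, and a probability law $\mu$ on $[0,1]^{k+1}$ whose density is positive and Lipschitz on this closed cube. Independent uniform weights are an example. Write $\ell=\log n$ for the natural logarithm.

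The graph $G$ has $n$ nodes, including $s\neq t$. Each ordered pair of distinct nodes is a link independently with probability $\nu/n$. Each link receives an independent weight vector with law $\mu$, consisting of a cost and $k$ delays. Paths are simple. For a path $p$, let $W(p)=(c(p),D(p))$ be its total weight vector, where $D(p)=(d_1(p),\dots,d_k(p))$. The vector of delay bounds is $R=\ell\rho$, with $\rho$ fixed, and an $s$-$t$ path is feasible if $D(p)\le R$.

For a multiplier $\Lambda\ge0$, define
$$L_p(\Lambda)=c(p)+\Lambda\cdot(D(p)-R),\qquad L(\Lambda)=\min_pL_p(\Lambda),\qquad OPT=\sup_{\Lambda\ge0}L(\Lambda),$$
where $p$ ranges over the $s$-$t$ paths.

The *ascent* is Step 2 of GEN-LARAC. It starts at $\Lambda=0$ and visits the coordinates cyclically. Each *step* maximizes $L$ over the nonnegative values of one coordinate, and $k$ consecutive steps form a *sweep*. Almost surely no component of any $D(p)-R$ vanishes, so these maximizers are unique. A multiplier is *pseudo optimal* if no step changes it, and the ascent terminates if it reaches one. Its final or limiting value is $POPT$.

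The probability that $t$ is reachable from $s$ is bounded away from zero [9]. Probabilities in Sects. 3 and 4 are conditional on this event, which changes upper bounds only by a constant factor. Expectations are unconditional. We write $Y_n=O_P(1)$ if $\lim_{\omega\to\infty}\limsup_n\Pr(|Y_n|>\omega)=0$, and "whp" for probability tending to one. The letter $C$ denotes positive constants that may change from line to line. They depend only on $k,\nu,\mu,\rho$ unless indicated otherwise.

Let $W$ have law $\mu$. For $\Lambda\ge0$, define $\theta=\theta(\Lambda)>0$ and $\xi=\xi(\Lambda)$ by
$$\xi=\theta\,(1,\Lambda),\qquad \nu\,\mathbb E\,e^{-\xi\cdot W}=1.\tag{1}$$
Let $\mu_\Lambda(dw)=\nu e^{-\xi\cdot w}\mu(dw)$ be the tilted probability law, with expectation $\mathbb E_\Lambda$ and mean $\bar w$. Put
$$T(\Lambda)=1/\theta,\qquad\varphi(\Lambda)=T(\Lambda)-\Lambda\cdot\rho,\qquad v(\Lambda)=\bar w/(\xi\cdot\bar w).$$
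These definitions give
$$\theta\,\bigl(L_p(\Lambda)-\ell\varphi(\Lambda)\bigr)=\xi\cdot W(p)-\ell.\tag{2}$$

**Lemma 1.** *The function $T$ is smooth on $\Lambda\ge0$ and has a negative definite Hessian. Its gradient consists of the last $k$ components of $v$.*

*Proof.* Smoothness follows from the implicit function theorem. Let $Y=\xi\cdot W$, and differentiate along a direction $e\ne0$. By (1), $\mathbb E_\Lambda Y'=0$ and $\mathbb E_\Lambda Y''=\mathbb E_\Lambda Y'^2$. Differentiating $TY=(1,\Lambda)\cdot W$ and taking expectations therefore gives
$$T'\,\mathbb E_\Lambda Y=(0,e)\cdot\bar w,\qquad T''\,\mathbb E_\Lambda Y=-T\,\mathbb E_\Lambda Y'^2.$$
The last expression is negative, since $Y'=\xi'\cdot W$ and $\xi'\ne0$. □

**Assumption (all constraints bind).** Throughout the paper, $\rho=\nabla T(\Lambda^\circ)$ for some $\Lambda^\circ$ with all components positive.

By Lemma 1, such vectors $\rho$ form a nonempty open set, and $\Lambda^\circ$ is the unique maximizer of $\varphi$. We mark values at $\Lambda^\circ$ with $\circ$. Then $\varphi^\circ\ge\varphi(0)>0$. Since $\xi\cdot v=1$, we have $v^\circ=(\varphi^\circ,\rho)$.

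Fix a box $B=[0,b]^k$ with $\Lambda^\circ$ in its interior and $\varphi\le-1$ on every face $\lambda_i=b$. All estimates below are uniform over $\Lambda\in B$. By compactness,
$$\kappa:=\max_{\Lambda\in B}\mathbb E_\Lambda e^{-\xi\cdot W}<1.$$

Let $f_h$ be the density of the convolution $\mu_\Lambda^{*h}$, and let $u=\sum_{h\ge1}f_h$. There are at most $n^{h-1}$ potential paths with $h$ links between two given nodes. Hence the expected number of paths between them with weight vector in a set $\Gamma$ is at most
$$\mathcal M(\Gamma):=\frac1n\sum_{h\ge1}\nu^h\mu^{*h}(\Gamma)=\frac1n\int_\Gamma e^{\xi\cdot y}u(y)\,dy.\tag{3}$$

**Lemma 2.**

*(a) For all real $\tau$, $\mathcal M\{y:\xi\cdot y\le\ell+\tau\}\le Ce^\tau$.*

*(b) If $\xi\cdot y\ge1$, then $u(y)\le C(\xi\cdot y)^{-k/2}$.*

*(c) For fixed $\beta$ and large $n$, if $|y-\ell v|\le\beta\sqrt\ell$, then $\sum_{h\le\ell^2}f_h(y)\ge\ell^{-k/2}/C_\beta$.*

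*Proof.* (a) Let $S_h$ be the random walk with step law $\mu_\Lambda$. By the Markov property, the expected number of visits of $\xi\cdot S_h$ to a unit interval is at most
$$\sum_{h\ge0}\Pr(\xi\cdot S_h\le1)\le e/(1-\kappa).$$
Now sum (3) over unit slabs.

(b) We use the local limit theorem [2, Sect. 19]: for a bounded step density with nonsingular finite covariance, the density of $(S_h-h\bar w)/\sqrt h$ converges uniformly to the corresponding Gaussian density. Its Fourier proof is uniform in $\Lambda$ here, because the densities of the $\mu_\Lambda$ lie between two fixed positive constants on the cube. In particular, $f_h\le Ch^{-(k+1)/2}$.

Split the walk into two halves. If $S_h=y$, the $\xi$-weight of one half differs from its mean by at least $|\xi\cdot(y-h\bar w)|/2$. Applying Hoeffding's inequality to that half and the density bound to the other gives
$$f_h(y)\le Ch^{-(k+1)/2}\exp\bigl(-(\xi\cdot y-h\,\xi\cdot\bar w)^2/(Ch)\bigr).$$
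For $h=1$ this follows from boundedness. Also $f_h(y)=0$ unless $h\ge\xi\cdot y/C$. Summing over $h$ proves (b).

(c) By the local limit theorem, each $h$ within $\sqrt\ell$ of $\ell/(\xi\cdot\bar w)$ contributes at least $\ell^{-(k+1)/2}/C_\beta$. □

**Lemma 3.** *Let $h_0=\ell/(2\log\nu)$. With probability $1-O(n^{-1/2})$, every $s$-$t$ path has more than $h_0$ links. For some constant $a>0$, whp every path in $G$ with $h\ge h_0/4$ links costs at least $ah$.*

*Proof.* The expected numbers of exceptions are at most $\sum_{h\le h_0}\nu^h/n$ and $\sum_{h\ge h_0/4}n\nu^h(Cah)^h/h!$, respectively. The second sum tends to zero when $a$ is small. □

Given paths $p$ and $q$, cut $q$ at every node that lies on $p$. The resulting pieces that are not links of $p$ are the *excursions* of $q$ from $p$.

**Lemma 4.** *Condition on the presence and the link weights of a fixed path $p$ with at most $\ell^2$ links. Consider the paths $q$ with given end nodes, at most $\ell^2$ links, at least two excursions from $p$, and $\xi\cdot W(q)\le\ell+\tau$. Their expected number is at most $e^\tau n^{-1+o(1)}$.*

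*Proof.* The ordered list of excursions determines $q$. For $j$ excursions, the ends and lengths can be chosen in at most $(\ell^2+3)^{3j}$ ways. If they have $h$ links in total, their inner nodes can be chosen in at most $n^{h-j}$ ways. The links are present with probability $(\nu/n)^h$. By (1) and Markov's inequality, they meet the weight bound with probability at most $ne^\tau\nu^{-h}$. Multiply, and sum over $j\ge2$. □

Our main probabilistic tool produces paths with nearly prescribed weight vectors.

**Theorem 1.** *There is a constant $C_0$ such that the following holds for every fixed $\beta\ge1$ and all large $n$. Let $\Lambda\in B$, let $0\le\tau\le\beta\log\ell$, and let $1\le m\le\sqrt\ell$ be an integer. Let $\Gamma$ be a Borel subset of*
$$\{y:\ |y-\ell v|\le\beta\sqrt\ell,\ \ \tau\le\xi\cdot y-\ell\le\tau+1\}\tag{4}$$
*with $V:=e^\tau\ell^{-k/2}\operatorname{vol}(\Gamma)\ge1/\beta$. Then, with probability at least $1-C_\beta/m$, either $t$ is unreachable from $s$, or at least $V/C_\beta$ of the $s$-$t$ paths have weight vectors in $\Gamma+[0,C_0m]^{k+1}$.*

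*Proof.* The proof is given in the Appendix. □

## 3 Pseudo Optimal Points of GEN-LARAC

### 3.1 The Shape of the Lagrangian Function

Put $\Delta(\Lambda)=\ell(\varphi^\circ-\varphi(\Lambda))$. On $B$, this is within constant factors of $\ell|\Lambda-\Lambda^\circ|^2$.

**Lemma 5.** *Let $\varepsilon,\delta>0$. For every sufficiently large fixed $K$ and all large $n$, with probability at least $1-\delta$,*
$$|L(\Lambda)-\ell\varphi(\Lambda)|\le\varepsilon\bigl(K^2+\Delta(\Lambda)\bigr)\quad\text{for all }\Lambda\in B.\tag{5}$$

*Proof.* For a single $\Lambda\in B$ and $\omega>0$,
$$\Pr\bigl(|L(\Lambda)-\ell\varphi(\Lambda)|>\omega\bigr)\le C/\omega+C/\sqrt\ell.\tag{6}$$
Indeed, by (2) the lower tail follows from Lemma 2(a). For the upper tail, apply Theorem 1 to the whole set (4), with $\tau=0$, a large constant $\beta$, and $m=\lfloor\min(\omega/C,\sqrt\ell)\rfloor$. If this $m$ is zero, (6) is trivial.

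For $j\ge0$, let
$$B_j=\{\Lambda\in B:|\Lambda-\Lambda^\circ|_\infty\le2^jK/\sqrt\ell\},\qquad\omega_j=\varepsilon'4^jK^2,$$
where $\varepsilon'>0$ is chosen below. We stop when $B_j=B$, which happens for some $j=O(\log\ell)$.

Divide each side of each $B_j$ into $J$ equal parts, where $J$ is even. Since $\varphi$ has bounded Hessian, we can choose $J=J(\varepsilon')$ so that all the Taylor errors of $\ell\varphi$ below are at most $\omega_j$. By (6), $|L-\ell\varphi|\le\omega_j$ holds on the grid of $B_j$ for every $j$, except with probability
$$C(J+1)^k/(\varepsilon'K^2)+o(1).$$

Suppose that these bounds hold. Each point of $B_j$ is a convex combination of the corners of its cell. Since $L$ is concave, $L\ge\ell\varphi-2\omega_j$ on $B_j$.

Given $\Lambda\in B_j$, round each coordinate towards the center of $B_j$ to obtain a grid point $\Lambda'$. Then $2\Lambda'-\Lambda\in B_j$, and
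$$L(\Lambda)\le2L(\Lambda')-L(2\Lambda'-\Lambda)\le\ell\varphi(\Lambda)+5\omega_j.$$
For the least $j$ with $\Lambda\in B_j$, we have $4^jK^2\le C(K^2+\Delta(\Lambda))$. It remains to take $\varepsilon'=\varepsilon/(5C)$ and then $K$ large. □

From now on $K\ge1$, and $\varepsilon\le1/2$ is a small fixed constant. We shall impose three smallness requirements on $\varepsilon$, none of which involves $K$ or $n$.

The first requirement is $\varepsilon\max_B(\varphi^\circ-\varphi)\le1/4$. For large $n$, (5) then makes $L$ negative on the faces $\lambda_i=b$. Since $L$ is concave and $L(0)\ge0$, it follows that $L<0$ outside $B$. In particular, all iterates of the ascent and all maximizers of $L$ lie in $B$.

Rescale by
$$x=\sqrt\ell\,(\Lambda-\Lambda^\circ)/K,\qquad F(x)=(L(\Lambda)-\ell\varphi^\circ)/K^2,\qquad Q(x)=\Delta(\Lambda)/K^2.$$
The image $X$ of $B$ is a box containing $0$. We have $Q(0)=0$ and $\nabla Q(0)=0$, and the eigenvalues of the Hessian of $Q$ lie in $[1/C,C]$ on $X$. Condition (5) becomes
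$$(1-\varepsilon)(1+Q)\le1-F\le(1+\varepsilon)(1+Q)\quad\text{on }X.\tag{7}$$

### 3.2 Analysis of the Ascent

**Lemma 6.** *Assume (7). Let $x^0,\dots,x^k$ be a sweep starting from any point with $L\ge0$, and let $g=F(x^k)-F(x^0)$ be its gain. Then $Q(x^0)\le1+C_1g$, where $C_1$ is independent of $K$ and $n$.*

*Proof.* Let $\hat x^j$ minimize $Q$ on the part of the line of step $j$ that lies in $X$. Since $F(x^j)\ge F(x^0)$, (7) gives
$$1+Q(\hat x^j)\le1+Q(x^j)\le3(1+Q(x^0)).$$
Thus $|F+Q|\le\zeta:=3\varepsilon(1+Q(x^0))$ at all the points $x^j$ and $\hat x^j$.

We have $F(\hat x^j)\le F(x^j)\le F(x^{j-1})+g$. Hence $Q(x^{j-1})$ and $Q(x^j)$ are both at most $Q(\hat x^j)+g+2\zeta$. Put $r=\sqrt{g+\zeta}$. By strong convexity, both points are within $Cr$ of $\hat x^j$. Consequently $|\hat x^j-x^0|\le Cr$ for all $j$.

Suppose that step $j$ uses coordinate $i$. Its segment contains a point whose $i$th coordinate is zero, so the minimality of $\hat x^j$ gives $\hat x^j_i\,\partial_iQ(\hat x^j)\le0$. As $\nabla Q$ is Lipschitz and vanishes at $0$,
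$$x^0_i\,\partial_iQ(x^0)\le Cr(|x^0|+r).$$
Summing over $i$ yields
$$|x^0|^2/C\le x^0\cdot\nabla Q(x^0)\le Cr(|x^0|+r).$$
Therefore $|x^0|\le Cr$, and
$$Q(x^0)\le C'\bigl(g+3\varepsilon(1+Q(x^0))\bigr),$$
with $C'$ independent of $\varepsilon$. Our second requirement is $3C'\varepsilon\le1/2$. The lemma follows with $C_1=2C'$. □

**Theorem 2.** *In the model of Sect. 2, $OPT=\varphi^\circ\log n+O_P(1)$, and*
$$\sup\{OPT-L(\Lambda):\ \Lambda\text{ pseudo optimal},\ L(\Lambda)\ge0\}=O_P(1).$$
*Moreover, for some constant $C$, the ascent is within $O_P(1)$ of $OPT$ after $\lceil C\log\log n\rceil$ sweeps. In particular, $(OPT-POPT)/OPT=O_P(1/\log n)$.*

*Proof.* Fix $\delta>0$, take $K$ from Lemma 5, and assume (7). Then $F\le\varepsilon$ on $X$ and $F(0)\ge-\varepsilon$. Thus $|OPT-\ell\varphi^\circ|\le K^2$, and $OPT-L\le K^2(1-F)$.

At a pseudo optimal point with $L\ge0$, Lemma 6 applies with $g=0$. Hence $Q\le1$ and $1-F\le3$ there, so $OPT-L\le3K^2$.

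If a sweep starts at a point with $1-F\ge6$, then (7) and Lemma 6 give
$$C_1g\ge\tfrac23(1-F)-2\ge\tfrac13(1-F).$$
So $1-F$ decreases by a constant factor in each sweep until it is below $6$. Initially it is at most $C\ell$. After $O(\log\ell)$ sweeps we therefore have $OPT-L\le6K^2$. This number of sweeps does not depend on $\delta$. □

### 3.3 Tightness of the Bound

We next show that the ascent really does stall. The plan is to make two paths slightly cheaper, so that they trap the ascent without altering its earlier steps. We first check that this can be done without affecting other relevant paths.

For $\eta>0$, call an $s$-$t$ path *light* if $\xi(\Lambda)\cdot W(p)\le(1+\eta)\ell$ for some $\Lambda\in B$. Split a path with $h$ links into three parts: the first $\lfloor h/3\rfloor$ links, the last $\lfloor h/3\rfloor$ links, and the remaining *middle links*.

**Lemma 7.** *There is $\eta>0$ such that whp every light path has at most $C\ell$ links, its middle links have total cost at least $\ell/C$, and none of them lies on another light path.*

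*Proof.* Assume the conclusions of Lemma 3. Each of the three parts of an $s$-$t$ path then costs at least $ah_0/4$. Choose $\eta\le1/8$ so that this cost forces a $\xi$-weight of at least $8\eta\ell$ for every $\Lambda\in B$. A light path has cost $O(\ell)$, so it has at most $H=C\ell$ links.

There is a finite set $\mathcal N\subset B$, independent of $n$, such that every light path with at most $H$ links satisfies $\xi\cdot W(p)\le(1+2\eta)\ell$ at some point of $\mathcal N$. Call an $s$-$t$ path with at most $H$ links and this last property a *candidate*. By Lemma 2(a), the expected number of candidates is $O(n^{2\eta})$.

Now condition only on the links and weights of one candidate $p$ whose three parts each cost at least $ah_0/4$. By Lemma 4, the expected number of candidates with at least two excursions from $p$ is at most $n^{2\eta-1+o(1)}$.

A candidate with one excursion consists of a prefix of $p$, the excursion, and a suffix of $p$. If it contains a middle link of $p$, it contains the whole first or last part of $p$. Its excursion then has $\xi$-weight at most $(1-6\eta)\ell$ at some point of $\mathcal N$. By Lemma 2(a), the expected number of such candidates is at most $CH^2n^{-6\eta}$.

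The expected number of offending pairs is thus at most $n^{4\eta-1+o(1)}+n^{-4\eta+o(1)}=o(1)$. □

Our third requirement on $\varepsilon$ is
$$\varepsilon\max_B(\varphi^\circ-\varphi)\le\eta/(2\max_B\theta).$$
By (2) and (5), for large $n$ every path $q$ that is not light then satisfies
$$L_q\ge L+\ell/C\quad\text{on }B.\tag{8}$$

For $k\ge2$, let $w=(2,-1,1,\dots,1)$ and $w'=(-1,2,-1,\dots,-1)$. These vectors have opposite signs in every coordinate, and both have inner product $1$ with $e_1+e_2$.

**Lemma 8.** *Let $k\ge2$. There are positive constants $\gamma,\chi,C_2$, independent of $K$ and $n$, with the following property. If (7) holds and $n$ is large, there is a point $z$ with $|z|\le C_2$ such that, for all affine functions $A,A'$ satisfying*
$$|\nabla A-\gamma w|\le\gamma/10,\qquad|\nabla A'-\gamma w'|\le\gamma/10,\tag{9}$$
$$|A(z)-F(z)+\tfrac12|\le\chi,\qquad|A'(z)-F(z)+\tfrac12|\le\chi,\tag{10}$$
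*the ascent on $\min(F,A,A')$ from $\Lambda=0$ terminates at least $\chi/2$ below the maximum. The constants can be chosen so that $\chi\le1/8$ and the gradients in (9) have norm at most $1/8$.*

*Proof.* Consider the ascent $x^0,x^1,\dots$ on $F$. Since $Q(x^0)\ge\ell/(CK^2)$, Lemma 6 shows that some step gains at least $1$. Since $F$ is bounded above, there is a last such step. Let it end at $z=x^{j_*}$. The next sweep gains less than $k$, so Lemma 6 gives $|z|\le C_2$. By (7), $|F(z)|\le C$.

For $j<j_*$ we have $F(x^j)\le F(z)-1$. By (7), we also have $F(x^j)\le F(z)+C-|x^j-z|^2/C$. Hence, for some constant $a_1\in(0,1/8]$,
$$F(x^j)\le F(z)-\tfrac34-a_1|x^j-z|\qquad(j<j_*).\tag{11}$$

For large $n$, the ball of radius $2$ about $z$ lies in $X$. On this ball $F$ is concave and $|F|\le C$, so $F$ is $C$-Lipschitz on the ball of radius $1$. Choose a constant $a_2\in(0,1]$ such that $F\ge F(z)-1/8$ on the ball $S$ of radius $a_2$ about $z$. Set
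$$\gamma=a_1/(|w|+1),\qquad\chi=\gamma a_2/4.$$
The gradients in (9) then have norm at most $a_1$, and $\chi\le1/8$.

By (10) and (11), both $A$ and $A'$ exceed $F$ at every $x^j$ with $j<j_*$. The function $\tilde F=\min(F,A,A')$ thus agrees with $F$ at these points and is nowhere larger. It follows that the ascent on $\tilde F$ also visits $x^0,\dots,x^{j_*-1}$. Its next step searches a coordinate line through $z$.

On $S$, we have $A,A'\le F(z)-1/4<F$. Along the line being searched, $A-A'$ has slope at least $\gamma$ in absolute value. So $A=A'$ at a point $z'$ of the line with $|z'-z|\le2\chi/\gamma=a_2/2$.

The slopes of $A$ and $A'$ have opposite signs in every coordinate. By concavity, $z'$ is therefore the unique maximizer of $\tilde F$ on every coordinate line through it. The ascent moves to $z'$ and terminates.

Finally, $z'+(a_2/4)(e_1+e_2)$ lies in $S$. At that point, both $A$ and $A'$ exceed their common value at $z'$ by at least $\gamma a_2/8=\chi/2$. □

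**Theorem 3.** *In the model of Sect. 2, let $k\ge2$. For every $\omega>0$,*
$$\liminf_{n\to\infty}\Pr\bigl(\text{the ascent terminates and }OPT-POPT\ge\omega\bigr)>0.$$

*Proof.* Fix $K$ so large that $K^2\chi/2\ge\omega$ and Lemma 5 holds with $\delta=1/4$. In this proof $C$ may depend on $K$. For a path $p$, regard $A_p=(L_p-\ell\varphi^\circ)/K^2$ as a function of $x$. Then
$$\nabla A_p=\frac{D(p)-R}{K\sqrt\ell},\qquad A_p(0)=\frac{\xi^\circ\cdot W(p)-\ell}{\theta^\circ K^2}.$$

*Finding two paths.* Let $\tau=\theta^\circ K^2(1+C_2)$. Let $\Gamma$ consist of the vectors $y$ with $\tau\le\xi^\circ\cdot y-\ell\le\tau+1$ whose delay part is within $\gamma K\sqrt\ell/20$ of $R+\gamma K\sqrt\ell\,w$. Its volume is a constant times $\ell^{k/2}$, and it lies within $O(\sqrt\ell)$ of $\ell v^\circ$.

Apply Theorem 1 with large constants $\beta$ and $m$, and do the same with $w'$ in place of $w$. With probability at least $3/4$, we obtain paths $p,p'$ such that $A_p,A_{p'}$ satisfy (9) and take values in $[1,C]$ on the ball $|x|\le C_2$. Both paths are light.

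Call $G$ *good* if such paths exist and both (7) and the conclusion of Lemma 7 hold. For large $n$, $G$ is good with probability at least $1/3$.

*Modifying the costs.* Let $\Phi_{p,p',\alpha,\alpha'}(G)$ be obtained by multiplying the costs of the middle links of $p$ by $e^{-\alpha/\ell}$, and those of $p'$ by $e^{-\alpha'/\ell}$.

Let $G$ be good, and take $z$ from Lemma 8. The middle links of $p$ have total cost between $\ell/C$ and $C\ell$. For bounded $\alpha\ge0$, the decrease in $c(p)$ therefore has derivative in $\alpha$ between $1/C$ and $C$. The same holds for $p'$, and neither modification affects the other path. The values required by (10) lie between $-C$ and $1$. Hence, for a large constant $\alpha_0$, the pairs $(\alpha,\alpha')\in[0,\alpha_0]^2$ for which the modified functions $A,A'$ satisfy (10) have area at least $1/C$.

Fix such a pair. All other light paths are unchanged. The remaining paths become cheaper by at most $C$, so by (8) their functions stay above the old $L$ on $B$. The new rescaled Lagrangian function is thus $\min(F,A,A')$ on $X$. Points outside $B$ play no role, because their old Lagrangian values are negative and all costs remain nonnegative.

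Let $E_{p,p'}$ be the event that the ascent terminates, $OPT-POPT\ge\omega$, the minimizing paths at the final multiplier are exactly $p$ and $p'$, and $d_1(p)>d_1(p')$. By Lemma 8 and its proof, the modified graph lies in $E_{p,p'}$. These events are disjoint for different ordered pairs $(p,p')$.

*Comparing probabilities.* Fix potential paths $p,p'$ with at most $C\ell$ links and disjoint sets of middle links, and fix $\alpha,\alpha'\in[0,\alpha_0]$. The density of $\mu$ is positive and Lipschitz. The modified weight vector of one link therefore has density at most $e^{C\alpha_0/\ell}$ times the original density. Since $O(\ell)$ links are modified,
$$\Pr\bigl(\Phi_{p,p',\alpha,\alpha'}(G)\in E_{p,p'}\bigr)\le C\Pr(E_{p,p'}).$$
Integrate over $(\alpha,\alpha')$ and sum over $(p,p')$. The left side becomes at least $\Pr(G\text{ is good})/C$. The right side becomes $C\alpha_0^2\Pr(\bigcup E_{p,p'})$. This proves the theorem. □

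## 4 The Duality Gap

A path that is competitive for the Lagrangian function has delays that fluctuate on the scale $\sqrt\ell$. To be both feasible and cheap, it must nearly exhaust each of the $k$ bounds. This has probability of order $\ell^{-k/2}$, which produces the following gap.

**Theorem 4.** *In the model of Sect. 2, the instance is feasible whp, and*
$$COPT-OPT=\frac{k}{2\theta^\circ}\log\log n+O_P(1).$$

*Proof.* Put $\tau_*=(k/2)\log\ell$, and let $e_0$ be the unit vector of the cost coordinate. Define
$$y^\omega=\ell v^\circ+\frac{\tau_*+\omega}{\theta^\circ}\,e_0.$$
Its delay part is $R$, and $\xi^\circ\cdot y^\omega=\ell+\tau_*+\omega$.

A feasible path of cost at most $\ell\varphi^\circ+(\tau_*+\omega)/\theta^\circ$ has $W(p)\le y^\omega$ componentwise. Use Lemma 2(a) where $\xi^\circ\cdot y\le\ell/2$, and Lemma 2(b) elsewhere. The expected number of such paths is at most
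$$Cn^{-1/2}+\frac{C}{n\ell^{k/2}}\int_{y\le y^\omega}e^{\xi^\circ\cdot y}\,dy=Cn^{-1/2}+\frac{Ce^\omega}{\prod_{i=0}^k\xi_i^\circ}.$$
All $\xi_i^\circ$ are positive. Letting $\omega\to-\infty$ gives the lower bound on $COPT$.

For the upper bound, fix $m$ and let
$$\Gamma=y^1+C_0m\,(|\Lambda^\circ|_1,-1,\dots,-1)-[0,1/|\xi^\circ|_1]^{k+1}.$$
The second summand is orthogonal to $\xi^\circ$. For large $n$, Theorem 1 therefore applies at $\Lambda^\circ$ with $\tau=\tau_*$, $V=|\xi^\circ|_1^{-k-1}$, and $\beta$ independent of $m$. With probability at least $1-C/m$, it gives a path with delays at most $R$ and cost at most $\ell\varphi^\circ+\tau_*/\theta^\circ+Cm$.

Thus $COPT=\ell\varphi^\circ+\tau_*/\theta^\circ+O_P(1)$, and Theorem 2 completes the proof. □

The classical way to close the gap [3], [7] is to fix a multiplier $\Lambda$ and list the paths in increasing order of $L_p(\Lambda)$. The listing stops when this value exceeds the best feasible cost found. Apart from the path that triggers the stop, the number of paths listed is
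$$N(\Lambda)=|\{p:L_p(\Lambda)\le COPT\}|.$$

**Theorem 5.** *In the model of Sect. 2, let $\Lambda\ge0$ be any multiplier, possibly depending on $G$, with $OPT-L(\Lambda)=O_P(1)$.*

*(a) Both $N(\Lambda)/(\log n)^{k/2}$ and its reciprocal are $O_P(1)$.*

*(b) Uniformly over the paths $p$ minimizing $L_p(\Lambda)$, both $|D(p)-R|$ and $|c(p)-OPT|$ are $O_P(\sqrt{\log n})$.*

*Proof.* Fix $\delta>0$. In this proof, $O(\cdot)$ may depend on $\delta$. By Lemma 5 and Theorems 2 and 4, the following hold with probability at least $1-\delta$ for large $n$. Condition (5) is satisfied, and $COPT=\ell\varphi^\circ+\tau_*/\theta^\circ+O(1)$. Also, by (7), $\Lambda$ lies in a deterministic cube $S$ with center $\Lambda^\circ$ whose side is a constant times $\ell^{-1/2}$.

(a) If $L_p(\Lambda)\le COPT$, then $L_p(\Lambda')\le COPT$ at some vertex $\Lambda'$ of $S$, because $L_p$ is affine. At this vertex, $\theta(\Lambda')=\theta^\circ+O(\ell^{-1/2})$ and $\Delta(\Lambda')=O(1)$. So (2) gives
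$$\xi(\Lambda')\cdot W(p)\le\ell+\tau_*+O(1).$$
By Lemma 2(a), the expected number of paths satisfying this at some vertex is $O(\ell^{k/2})$. Markov's inequality gives the upper bound.

For the lower bound, apply Theorem 1 at $\Lambda^\circ$ to the whole set (4), with $\tau=\tau_*-\omega$ and large constants $\beta,m$ independent of $\omega$. With probability at least $1-\delta$, we obtain at least $e^{-\omega}\ell^{k/2}/C$ paths. Each has $|D(p)-R|=O(\sqrt\ell)$, and hence
$$L_p\le\ell\varphi^\circ+(\tau_*-\omega)/\theta^\circ+O(1)\quad\text{on }S.$$
If the constant $\omega$ is large enough, all of them are counted by $N(\Lambda)$.

(b) The vector $D(p)-R$ is a supergradient of $L$ at $\Lambda$. By (5), $L$ varies by $O(1)$ on the cube concentric with $S$ and of twice its side. Hence $|D(p)-R|=O(\sqrt\ell)$. Finally, $c(p)=L(\Lambda)-\Lambda\cdot(D(p)-R)$. □

By Theorem 2, Theorem 5 applies to an optimal multiplier, to any pseudo optimal multiplier of nonnegative value, and to the iterate after $\lceil C\log\log n\rceil$ sweeps.

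## 5 Summary and Conclusion

We have analyzed GEN-LARAC on sparse random digraphs with a fixed number of binding constraints and a positive Lipschitz weight density. The relative error of the ascent is $O_P(1/\log n)$, and this order is tight for $k\ge2$. The relative duality gap has the larger order $\log\log n/\log n$. The minimizing paths at the multiplier found by the ascent violate the delay bounds by a relative amount $O_P(1/\sqrt{\log n})$. Passing from that multiplier to an optimal one does not change the order, $(\log n)^{k/2}$, of the number of paths listed in solving the problem exactly.

These results are asymptotic, and they do not cover the particular graph families and integer weights simulated in [12]. The upper bound on the error of the ascent, however, uses the random network only through (5). It therefore carries over to any other Lagrangian relaxation for which such an estimate can be proved.

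## Appendix: Proof of Theorem 1

We first find $m$ nodes close to $s$ and $m$ nodes close to $t$. We then join the two sets by a second moment argument. The constants $C$ may depend on $\beta$.

*Exploration.* Let $m'=\lceil4m/(\nu-1)\rceil$. Run a breadth-first search from $s$ until $m'$ nodes have been scanned or the queue is empty. Scanning a node reveals its outgoing links. Run the same search backwards from $t$.

If the two searches discover a common node, there is an $s$-$t$ path with at most $2m'$ links. By Lemma 3, this has probability $O(n^{-1/2})$. If they have no common node and one queue becomes empty, then $t$ is unreachable.

Suppose that a search makes $m'$ scans and ends with fewer than $m$ nodes in its queue. It has then discovered fewer than $m'+m$ nodes. As long as this is so, the number of nodes discovered by each scan dominates an independent $\mathrm{Bin}(n-m'-m,\nu/n)$ variable. For large $n$, a sum of $m'$ such variables has mean at least $m'+3m$ and variance $O(m)$. By Chebyshev's inequality, this case has probability at most $C/m$.

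Condition on any remaining outcome of the searches, and choose sets $S_1,S_2$ of $m$ nodes from the two queues. No link between two unscanned nodes has been examined. Let $Z$ count the paths from $S_1$ to $S_2$ that use only unscanned nodes, have no inner node in $S_1\cup S_2$, have at most $\ell^2$ links, and have weight vector in $\Gamma$.

Through the search trees, these paths extend to distinct $s$-$t$ paths. The extension adds at most $2m'\le C_0m$ links, where $C_0$ depends only on $\nu$. It remains to show that $Z\ge V/C$ with probability at least $1-C/m$.

*The mean.* For each pair of end nodes and each $h\le\ell^2$, there are $(1-o(1))n^{h-1}$ admissible node sequences. By the identity in (3) and Lemma 2(c),
$$\mathbb EZ\ge m^2V/C.\tag{12}$$

*The variance.* Paths without a common link give independent indicators. Thus $\operatorname{Var}Z$ is at most $\mathbb EZ$ plus the expected number of ordered pairs $p\ne q$ of counted paths that share a link.

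By Lemma 4, the pairs in which $q$ has at least two excursions from $p$ contribute at most
$$\mathbb EZ\cdot m^2e^{\tau+1}n^{-1+o(1)}=o(\mathbb EZ).$$

Otherwise $q$ has exactly one excursion. It then consists of the first $i$ links of $p$, the excursion, and the last $j$ links of $p$, with $i+j\ge1$. In particular, $p$ and $q$ have a common end node, so their end nodes can be chosen in at most $2m^3$ ways. Let $\sigma$ be the total weight vector of the shared links. The unshared parts of $p$ and $q$ are link-disjoint paths, each with weight vector in $\Gamma-\sigma$.

If $\xi\cdot\sigma>\ell/2$, Lemma 2(a) gives $\mathcal M(\Gamma-\sigma)\le C\ell^\beta n^{-1/2}$. Given $p$, there are $O(m^2\ell^4)$ choices of $i$, $j$ and the end nodes of $q$. These pairs therefore also contribute $o(\mathbb EZ)$.

If $\xi\cdot\sigma\le\ell/2$, then (3) and Lemma 2(b) give
$$\mathcal M(\Gamma-\sigma)\le CVe^{-\xi\cdot\sigma}.$$
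The shared links have $i+j$ freely chosen nodes. Their expected count, by weight vector, is thus at most $\nu^{i+j}\mu^{*(i+j)}(d\sigma)$. Since $\nu\,\mathbb Ee^{-2\xi\cdot W}\le\kappa$, these pairs contribute at most
$$2m^3\sum_{i,j\ge0}\nu^{i+j}\int\bigl(CVe^{-\xi\cdot\sigma}\bigr)^2\mu^{*(i+j)}(d\sigma)\le Cm^3V^2\sum_{i,j\ge0}\kappa^{i+j}\le Cm^3V^2.$$

Hence $\operatorname{Var}Z\le2\,\mathbb EZ+Cm^3V^2$. By (12), the assumption $V\ge1/\beta$, and Chebyshev's inequality, $\Pr(Z<\mathbb EZ/2)\le C/m$. □
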